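# Discovering a Separated Database from Exact Similarity Scores: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A database may try to hide its records by answering each query with only the distance to the closest record. The main theorem of Altiparmak, Tosun and Ferhatosmanoglu states that a fixed grid of queries still reveals every record. It assumes exact answers and records that lie in a known box in $\mathbb{R}^n$, at least a known distance $c$ apart in the $l_p$ norm. Their argument derives an equation for each coordinate and studies its derivative on three intervals. We give a short proof that solves no equation: an incorrect guess for a record is refuted by its nearest grid point or by a neighbor of that grid point. The proof covers every $n$ and every $1\le p<\infty$, including the case $p=1$, where the earlier argument breaks down. It allows any grid step up to $c/(n^{1/p}+2)$, which is never smaller than the original step. Under the same assumptions we also give an algorithm that lists the records, and we treat $p=\infty$.

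## I. Introduction

The owner of a clinical or proprietary database may be willing to tell users how close their data come to a stored record, while keeping the records secret. Altiparmak, Tosun and Ferhatosmanoglu [1] examine two interfaces for similarity search:

- *Reply Model.* A query is answered with the $k$ closest records.
- *Score Model.* A query is answered with one number, its distance to the closest record.

Their main theorem [1, Theorem 3.3] says that even the score model gives the database away. Suppose that the records lie in $\prod_{i=1}^n[l_i,u_i]$, that any two are at $l_p$ distance at least $c$, and that scores are exact. Then the whole database is discovered by a grid of

$$\prod_{i=1}^{n}\left(\left\lceil\frac{u_i-l_i}{c'}\right\rceil+1\right)\ \text{probes of step}\quad c'=\min\left\{\frac c4,\ \frac{c}{2n^{1/p}}\right\}.$$

We prove this theorem by asking how a guess for a record can be checked. Suppose a guess and a different, true record are equally far from the probe nearest to the guess. One step along a suitable axis breaks the tie, and the score at the new probe exposes the guess.

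### A. Related Work

**Score Model** The closest work is [1], which has an earlier version [6] and cites Du and Atallah [4] for the model. We know of no other proof of its main theorem. The grid comes from [1], as does the observation that probes near a record all report their distance to that record. We reprove this observation as Lemma 2.1. Our algorithm also borrows from [1] the idea of subtracting $p$-th powers of adjacent scores. No result of [1] is assumed.

**Nearest Neighbor Reconstruction** Black and So [3] determine, up to a constant factor, the worst-case number of adaptive queries needed to recover a hidden set in a normed space. Black, Roy and Soriano [2] study the Boolean cube. In both papers a query returns a point, as in the reply model.

**Distance Queries** Locating a single point from its distances to known points is classical trilateration. Moran and Nesterova [5] study a version with approximate distances. In the score model there are many hidden points, and an answer does not say which one it refers to.

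Section II proves the theorem, then gives the algorithm and the extension to $l_\infty$. Section III compares the two proofs, and Section IV concludes.

## II. Vulnerability of the Score Model

### A. General Scheme

Fix $1\le p<\infty$ and write $\|x\|=(\sum_{i=1}^n|x_i|^p)^{1/p}$. The database is a nonempty subset $D$ of the box $B=\prod_{i=1}^n[l_i,u_i]$, and distinct records are at distance at least $c>0$. The *score* of a query $q$ is

$$s(q)=\min_{y\in D}\|q-y\|.$$

Choose a step $h>0$ with

$$(n^{1/p}+2)\,h\le c. \tag{1}$$

The *probes* are the points whose $i$-th coordinate is $l_i+j_ih$, for integers $0\le j_i\le\lceil(u_i-l_i)/h\rceil$. The *neighbors* of a probe $q$ in direction $i$ are those of the two points $q\pm he_i$ that are probes, where $e_i$ is the $i$-th unit vector.

*Definition 2.1:* The *star* of a probe $q$ consists of $q$ and all its neighbors. The probe $q$ *rounds* a point $x$ if $|q_i-x_i|\le h/2$ for every $i$.

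Every $x\in B$ is rounded by some probe $q$, and then (1) gives

$$\|q-x\|\le n^{1/p}h/2\le c/2-h. \tag{2}$$

*Lemma 2.1:* Let $q$ be a probe and let $y\in D$ satisfy $\|q-y\|\le c/2-h$. Then $s(r)=\|r-y\|$ for every $r$ in the star of $q$.

*Proof:* The probe $r$ is within $c/2$ of $y$. By the triangle inequality it is at least $c/2$ from every other record. ■

*Theorem 2.1:* Let $x\in B$ and let the probe $q$ round $x$. Then $x\in D$ if and only if $s(r)=\|r-x\|$ for every $r$ in the star of $q$.

*Proof:* If $x\in D$, the equalities follow from (2) and Lemma 2.1.

Conversely, assume the equalities. Since $s(q)=\|q-x\|$, some $y\in D$ has $\|q-y\|=\|q-x\|$. By (2) and Lemma 2.1, every probe of the star is equally far from $x$ and $y$.

Suppose $x\ne y$. Some coordinate $i$ has $y_i\ne x_i$ and $|q_i-y_i|\le|q_i-x_i|$, since otherwise $y$ would be strictly farther from $q$ than $x$ is. In particular $x_i\ne q_i$. Let $r$ be the neighbor of $q$ in direction $i$ on the side of $x_i$, which exists because the grid spans $B$. Then $x_i$ lies strictly between $y_i$ and $r_i$. So replacing $q$ by $r$ in

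$$\sum_{j=1}^n\bigl(|q_j-y_j|^p-|q_j-x_j|^p\bigr)=0$$

turns the $i$-th term from nonpositive to positive and changes no other term. This gives $\|r-y\|>\|r-x\|$, a contradiction. Hence $x=y\in D$. ■

*Corollary 2.1:* For every step $h$ satisfying (1), the scores of the $\prod_{i=1}^n(\lceil(u_i-l_i)/h\rceil+1)$ probes determine $D$. In particular this holds for $h=c'=\min\{c/4,\ c/(2n^{1/p})\}$.

*Proof:* Theorem 2.1 decides from these scores whether any given point of $B$ is a record. Adding $n^{1/p}c'\le c/2$ and $2c'\le c/2$ shows that $c'$ satisfies (1). ■

This completes the proof of [1, Theorem 3.3].

### B. Listing the Records

An attacker who wants a list of coordinates can read it from the local minima of the score, with no further probes. The procedure is shown in Figure 1.

```
Records = empty set
for each probe q with s(q) <= c/2 - h and no lower-scoring neighbor do
    x = q
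    for each direction i in which q has a neighbor do
        r = a lowest-scoring neighbor of q in direction i
        t = the root in [0,h] of (h - t)^p - t^p = s(r)^p - s(q)^p
        x[i] = q[i] + t * sign(r[i] - q[i])
    Records.insert(x)
```

Fig. 1. Listing the records from the scores of the probes

*Theorem 2.2:* For every step $h$ satisfying (1), the algorithm in Figure 1 returns exactly $D$.

*Proof:* Let $s(q)\le c/2-h$ and let $y$ be a record closest to $q$. By Lemma 2.1, a neighbor $r$ in direction $i$ satisfies

$$s(r)^p-s(q)^p=|r_i-y_i|^p-|q_i-y_i|^p. \tag{3}$$

So $q$ has no lower-scoring neighbor exactly when $q$ rounds $y$. In that case (3) also shows that, for a lowest-scoring neighbor $r$ in direction $i$, the closed interval between $q_i$ and $r_i$ contains $y_i$. Thus $t=|y_i-q_i|$ solves the equation in Figure 1. It is the only root in $[0,h]$, because $h-t$ decreases while $t$ increases. If $q$ has no neighbor in direction $i$, then $y_i=l_i=q_i$. Hence the point inserted is $y$.

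Every record $y$ is inserted, since a probe $q$ that rounds $y$ has $s(q)=\|q-y\|\le c/2-h$ by (2) and Lemma 2.1. ■

For $p=1$ and $p=2$ the equation for $t$ is linear. For other $p$, bisection computes its root to any desired precision.

### C. Extension to the $l_\infty$ Norm

*Theorem 2.3:* If distances and scores are measured in the $l_\infty$ norm and $3h\le c$, then Theorem 2.1 still holds, and the scores of the probes determine $D$.

*Proof:* With $n^{1/p}$ read as $1$, inequality (2) and Lemma 2.1 are unchanged. As before, a point $x$ satisfying the equalities yields a record $y$ at the same distance as $x$ from every probe of the star. Now $\|q-y\|=\|q-x\|\le h/2$, so $q$ rounds both points. For a neighbor $r$ in direction $i$, both distances are therefore attained in coordinate $i$, giving $|r_i-x_i|=|r_i-y_i|$. Since $x_i$ and $y_i$ lie on the same side of $r_i$, they are equal. If there is no such neighbor, both equal $l_i$. ■

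## III. Comparison of the Two Proofs

Both proofs place a probe near each record and apply the triangle inequality. They differ in how the record is then identified, which is where most of the work in [1] lies.

There, the database is first assumed to hold a single record. Each coordinate is obtained by inverting $t\mapsto|t+1|^p-|t|^p$ on the whole real line, and uniqueness is argued by differentiating on three intervals [1, Theorem 3.2]. Databases with many records are handled in detail for the Euclidean plane [1, Theorem 3.1] and in outline for general $n$ and $p$. Theorem 2.1 replaces all of this with the change of sign of one term in a sum. Even the algorithm needs no derivative, since it solves for a coordinate only between two probes that enclose it.

Choosing the neighbor on the side of the point also removes two difficulties.

- *The $l_1$ norm.* For $p=1$ the function above is constant on $t\ge0$ and cannot be inverted. For example, $(1,2)$ and $(2,1)$ both have distances $3,4,4$ from the probes $(0,0),(-1,0),(0,-1)$ used in [1, Theorem 3.2]. Our proof treats $p=1$ like every other finite $p$.
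- *The boundary.* The planar algorithm in [1, Figure 14] always steps upward, so it never starts from the last row or column of the grid. It can miss a record lying on the last probe. A step toward a point of $B$ always stays in the grid, so Theorem 2.2 with $n=p=2$ and $h=c/4$ recovers every record from the same probes.

Finally, the two constraints on the step in [1] are replaced by the single inequality (1). In the Euclidean plane the step may be $c/(2+\sqrt2)$ instead of $c/4$. In general the ratio of the new step to the old is $\max\{4,2n^{1/p}\}/(n^{1/p}+2)$. This is at least $1$, and it tends to $2$ as $n$ grows with $p$ fixed and finite.

## IV. Conclusion

For a database in a known box whose records are at least $c$ apart in the $l_p$ norm, exact scores on a grid of step at most $c/(n^{1/p}+2)$ determine every record. Whether a given point is a record is decided by at most $2n+1$ of these scores, and the proof uses only the triangle inequality and one step along an axis. As in [1], the probe count is the cost of this particular scheme. We do not claim that it is the least possible.
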